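\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\id}{\operatorname{Id}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pd}{p_{\mathrm{data}}}
\newcommand{\Eg}{\mathcal{E}^{\mathrm{gen}}}
\newcommand{\Eo}{\mathcal{E}^{\mathrm{opt}}}

\title{From Training Set to Generated Samples:\\ A Sharp Error Analysis of Diffusion Models\\ for General Data and Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion model inherits randomness from its $N$ training points and from stochastic gradient descent. We compute the exact leading-order Wasserstein error that this causes, for non-Gaussian data and nonlinear score networks trained near a nondegenerate exact fit. The generalization part obeys a universal law. Under the likelihood weighting, its worst case over all networks with $P$ parameters is
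\[
\frac{(1+\sqrt\alpha)^4}{16\,\alpha}\cdot\frac1N\sum_{k=1}^P\frac1{\nu_k},
\]
where $\alpha$ is the stochasticity of the sampler and the $\nu_k$ are the eigenvalues of the Langevin generator of the data. The first factor is also the largest amount by which the pipeline can inflate the variance of a statistic of the training set. It is the same for every data distribution, is infinite for the probability flow ODE, and equals one for the reverse SDE. So, to leading order, likelihood weighting followed by the reverse SDE never amplifies sampling noise. We prove that no other weighting, and no sampler with a different linearization, has this property. Finally, we extend the variance bound to convex classes of denoisers of any dimension, which need not contain the true score.
\end{abstract}

\section{Introduction}

A diffusion model turns a training set into a probability distribution in two stages. A network is fitted to the scores of the noised data by stochastic gradient descent (SGD) on a denoising loss~\cite{vincent}. It then serves as the drift of a reverse-time stochastic differential equation (SDE)~\cite{song}. Most guarantees join the two stages through one number, the $L^2$ norm of the score error. This discards the direction of the error, which is set by the training data and to which the sampler is very unevenly sensitive.

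Hurault, Terris, Moreau and Peyr\'e~\cite{htmp} keep track of that direction. For Gaussian data and affine scores, they propagate the covariance of the trained parameters through the sampler and write the Wasserstein error as a sum over the data spectrum. They leave nonlinear networks as an open problem. We treat non-Gaussian data and nonlinear networks, and then answer a question that this generality raises: \emph{how much of the noise in the training set can reach the samples, when the architecture is arbitrary?} The contributions are as follows.

\medskip
\noindent\textit{Exact Error of the Full Pipeline:}
Theorem~\ref{thm:sgd} describes the error of constant-step SGD on a finite dataset, and Theorem~\ref{thm:sampler} the response of the sampler. Both involve the same family of operators $D_\alpha$, whose inner products do not depend on the data. Corollary~\ref{cor:full} combines them into an exact expansion in the learning rate $\tau$ and in $1/N$.

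\noindent\textit{A Sharp Law over All Architectures:}
Theorem~\ref{thm:main}, our main result, computes the supremum of the generalization term over all networks of a given size. It is a spectral sum that depends only on the data, times a factor $\kappa(\alpha)$ that depends only on the sampler.

\noindent\textit{Uniqueness of the Non-Amplifying Pipeline:}
Theorem~\ref{thm:unique} shows that the requirement of never amplifying sampling noise determines both the loss weighting and, to first order, the sampler.

\noindent\textit{Infinite Width and Misspecification:}
Theorem~\ref{thm:convex} gives a variance bound with the same constant $\kappa(\alpha)$, uniformly over convex classes of bounded denoisers.

\paragraph{Related Work}\mbox{}

\noindent\textit{Error Control in Training.}
The Lyapunov description of constant-step SGD is classical; see~\cite{ddb}. Ambrogioni et al.~\cite{ambrogioni} compute the asymptotic denoiser error of averaged streaming SGD, under a realizability assumption like ours. Koehler, Heckett and Risteski~\cite{khr} show that plain score matching can be very inefficient. The closest statistical result is that of Chewi, Kalavasis, Mehrotra and Montasser~\cite{ckmm}: the diffusion loss is asymptotically efficient when the model consists of the exact scores of a parametric family of distributions. A network generally outputs fields that are not the scores of any one distribution. The generated law then depends on the sampler, and this is the situation studied here.

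\noindent\textit{Error Control in Sampling.}
Cao, Chen, Luo and Zhou~\cite{cao} derive the first-order response of the sampler to a prescribed score error, and compare $\alpha=0$ with $\alpha\to\infty$. Khelifa, Turner and Venkataramanan~\cite{khelifa} show that the marginal dynamics see only the gradient part of the error. Giapitzakis, Moitra, Risteski and Rohatgi~\cite{gmrr} bound the error of individual statistics for $\alpha=1$. Their tools are an adjoint formula and a variance dissipation identity, which is familiar from stochastic localization. That identity is the case $\alpha=\beta=1$ of Theorem~\ref{thm:sampler}(a). In these works the score error is given, whereas here it is produced by training.

\noindent\textit{End-to-End Analyses.}
Convergence rates for particular network classes are proved in~\cite{oko,cbb,hjw}. Sharp formulas are available for Gaussian data or linear denoisers~\cite{htmp,hmp,pbm,wzp}. The last of these papers studies the agreement between models trained on disjoint datasets, observed in~\cite{kadkhodaie}. To our knowledge, Theorems~\ref{thm:main}--\ref{thm:convex} have no earlier counterpart, even for Gaussian data.

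\section{Background}

\paragraph{Data and spectrum}
We use the noise variance as time. Other linear noising schedules reduce to this one by rescaling time and space. Let $X_t$ be a Brownian motion with $X_0\sim\pd$, let $p_t$ be its density, and let $s_t=\nabla\log p_t$. Sampling stops at a level $r\ge0$, and the target is $p:=p_r$.

\begin{ass}\label{ass:data}
$\pd$ is the convolution of a compactly supported law on $\RR^d$ with $\mathcal N(0,\Sigma)$, where $\Sigma\succeq0$ and $\Sigma+r\id\succ0$.
\end{ass}

This assumption is in force throughout. For $r>0$ it covers every bounded data distribution, including singular ones. For $r=0$ it covers Gaussians and all their location mixtures with bounded centers.

By Tweedie's formula, $s_t(x)+(\Sigma+t\id)^{-1}x$ is bounded, together with all its spatial derivatives, for $t$ in any compact subset of $[r,\infty)$. The Langevin generator $L=\Delta+s_r\cdot\nabla$ on $L^2(p)$ is unitarily equivalent to $\Delta-\frac14|s_r|^2-\frac12\dv s_r$, whose potential grows quadratically. Hence the space $L^2_0$ of centered functions in $L^2(p)$ has an orthonormal basis with
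\[
-L\varphi_k=\nu_k\varphi_k,\qquad 0<\nu_1\le\nu_2\le\cdots,\qquad \nu_k\asymp k^{1/d}.
\]
Poincar\'e constants are subadditive under convolution, so that of $p_t$ is at most $1/\nu_1+t-r$.

A \emph{statistic} is a smooth function $f$ that is bounded together with all its derivatives. We write $q(f)=\int f\,dq$. Unless stated otherwise we center $f$, so that $\|f\|^2=\Var_pf$. Score errors belong to the Hilbert space $\HH$ of vector fields on $(r,\infty)\times\RR^d$ with norm
\[
\|e\|^2=\int_r^\infty\!\!\int|e(t,x)|^2p_t(x)\,dx\,dt .
\]
A \emph{test field} is a smooth compactly supported element of $\HH$.

\paragraph{Denoising score matching and SGD}
A \emph{network} is a field $v(t,x,\theta)$, where $t\in[r,T]$ for some finite $T$ and $\theta$ lies in a closed ball $\Theta\subset\RR^P$ with center $\theta^*$, that satisfies the following.

\begin{ass}\label{ass:net}
\emph{(i)} $v$ is measurable in $t$ and $C^3$ in $(x,\theta)$, and $\nabla_xv$ is bounded. Its derivatives in $(x,\theta)$ of orders $0$ to $3$ are bounded by a polynomial in $|x|$.
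\emph{(ii)} $v(t,\cdot,\theta^*)=s_t$.
\emph{(iii)} The map $J=\partial_\theta v(\cdot,\cdot,\theta^*):\RR^P\to\HH$, extended by zero for $t>T$, is injective.
\end{ass}

Let $w(t)>0$ be a measurable weighting, bounded on the set of times at which $v$ depends on $\theta$. The choice $w=1$ is the \emph{likelihood weighting}~\cite{sdme}. Let $\pi$ be a probability density on $[r,T]$ with $\sqrt t\,\pi(t)$ bounded away from zero. Up to a term free of $\theta$, the denoising loss is
\[
\ell(\theta;x,t,z)=\frac{w(t)}{\pi(t)}\Big(\frac12|v(t,x+\sqrt tz,\theta)|^2+v(t,x+\sqrt tz,\theta)\cdot\frac z{\sqrt t}\Big).
\]
Its mean over $x\sim\pd$, $t\sim\pi$ and $z\sim\mathcal N(0,\id)$ is $F(\theta)=\frac12\ip{v-s}{w(v-s)}+\mathrm{const}$. The Hessian of $F$ at $\theta^*$ is $H=J^*wJ\succ0$. We take $\Theta$ small enough that $\nabla F(\theta)\cdot(\theta-\theta^*)\ge\mu|\theta-\theta^*|^2$ on $\Theta$, for some $\mu>0$. Any ball will do if $v$ is affine in $\theta$.

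Given i.i.d.\ data $x_1,\dots,x_N$ and any $\theta_0\in\Theta$, projected SGD reads
\begin{equation}\label{eq:sgd}
\theta_{n+1}=\operatorname{Proj}_\Theta\big(\theta_n-\tau\nabla\ell(\theta_n;x_{i_n},t_n,z_n)\big).
\end{equation}
Each step draws a uniform index $i_n$ and a fresh pair $(t_n,z_n)$. One dataset serves all noise levels.

\paragraph{Diffusion model sampling}
For $\alpha\ge0$, let $q_v$ be the law of $Y_{T-r}$, where
\begin{equation}\label{eq:sde}
dY_u=\tfrac{1+\alpha}2\,v(T-u,Y_u)\,du+\sqrt\alpha\,dW_u,\qquad Y_0\sim p_T .
\end{equation}
We write $q_\theta$ when $v=v(\cdot,\cdot,\theta)$. This is the family of samplers of~\cite{htmp}, with the same initialization. It contains the probability flow ODE ($\alpha=0$) and the reverse SDE ($\alpha=1$). If $v=s$, then $Y_u\sim p_{T-u}$ for every $\alpha$.

Let $Q^\alpha_tf(x)$ be the mean of $f$ at the output of the exact sampler started from $x$ at level $t$. By time reversal, $Q_t^1f(x)=\EE[f(X_r)\mid X_t=x]$. Define
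\[
(D_\alpha f)(t,x)=\tfrac{1+\alpha}2\,\nabla Q_t^\alpha f(x),\qquad t>r .
\]
For $\alpha>0$, this extends to a bounded operator $D_\alpha:L_0^2\to\HH$ by Theorem~\ref{thm:sampler}(a), whose proof uses no other result. We also use the contraction $A:L_0^2(\pd)\to L^2_0$ given by $Ah=\EE[h(X_0)\mid X_r]$. It is the identity when $r=0$.

\paragraph{Goal of the paper.}
We determine the error of $q_{\theta_n}$ relative to $p$ to first order in $\tau$ and $1/N$, and then its worst case over networks. The other two error sources of~\cite{htmp} can be added by the triangle inequality. Early stopping costs $W_2(p,\pd)\le\sqrt{dr}$, and for discretization we refer to~\cite{hmp}.

\section{The Error of Denoising Score Matching}

\paragraph{Generalization error}
Averaging over $(t,z)$ leaves the gradient $\psi(x)=\EE[\nabla\ell(\theta^*)\mid x]$. Its empirical mean over the dataset displaces the minimizer. Let $\Psi=\EE[\psi\psi^\top]$.

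\paragraph{Optimization error}
The iterates fluctuate around the displaced minimizer. Let $B$ be the covariance of $\nabla\ell(\theta^*)$, and let $\Gamma$ solve $H\Gamma+\Gamma H=B$.

From now on, $\varepsilon^2=\tau+1/N\to0$ with the network fixed. All expansions hold uniformly in $n\ge\tau^{-2}$.

\begin{thm}[Errors of SGD for a general network, proof in Appendix~\ref{app:sgd}]\label{thm:sgd}
The error $\delta_n=\theta_n-\theta^*$ of~\eqref{eq:sgd} satisfies $\EE|\delta_n|^4=O(\varepsilon^4)$ and
\[
\EE[\delta_n\delta_n^\top]=\frac1NH^{-1}\Psi H^{-1}+\tau\Gamma+O(\varepsilon^{5/2}).
\]
Moreover, $\Psi=(J^*wD_1A)(J^*wD_1A)^*$.
\end{thm}

The form of the expansion is the expected one. What matters below is the factorization of $\Psi$: the training set acts on the network only through $D_1$.

\section{Diffusion model sampling errors}

\subsection{Error of the full pipeline}

\paragraph{Score estimation error}
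The next result shows that $D_\alpha$ is the sensitivity of the sampler, and computes its geometry.

\begin{thm}[Sampling error with an inexact score, proof in Appendix~\ref{app:sampler}]\label{thm:sampler}
\leavevmode
\begin{enumerate}
\item[(a)] For all $\alpha,\beta>0$ and $f,g\in L_0^2$,
\[
\ip{D_\alpha f}{D_\beta g}=\frac{(1+\alpha)(1+\beta)}{2(\alpha+\beta)}\,\ip fg .
\]
\item[(b)] Let $\alpha\ge0$ and $\delta=\theta-\theta^*$. For every network and every statistic $f$,
\[
q_\theta(f)-p(f)=\ip{D_\alpha f}{J\delta}+O(|\delta|^2),\qquad W_2^2(q_\theta,p)=\delta^\top M_\alpha\delta+o(|\delta|^2),
\]
where $\delta^\top M_\alpha\delta=\sup_{0\ne f\in C_c^\infty}\ip{D_\alpha f}{J\delta}^2/\|\nabla f\|_{L^2(p)}^2$. For $\alpha>0$ this supremum equals $\sum_k\ip{D_\alpha\varphi_k}{J\delta}^2/\nu_k$.
\end{enumerate}
\end{thm}

Set $c_\alpha=\frac{1+\alpha}{2\sqrt\alpha}\ge1$. Part (a) gives
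\begin{equation}\label{eq:gram}
D_1^*D_1=\id,\qquad D_1^*D_\alpha=\id,\qquad D_\alpha^*D_\alpha=c_\alpha^2\id .
\end{equation}
Thus the data perturb the score along $D_1f$, the sampler responds along $D_\alpha f$, and the cosine of the angle between these directions is $1/c_\alpha$. This holds for every statistic and every data distribution.

\paragraph{Sampling with a network trained by SGD}
Define the \emph{influence operator} of the pipeline by
\[
S_\alpha=A^*D_1^*\,wJH^{-1}J^*D_\alpha .
\]

\begin{cor}[End-to-end error, proof in Appendix~\ref{app:full}]\label{cor:full}
For every network, every $\alpha\ge0$ and every statistic $f$,
\begin{align}
\EE\big[(q_{\theta_n}(f)-p(f))^2\big]&=\frac1N\|S_\alpha f\|^2+\tau\,|\Gamma^{1/2}J^*D_\alpha f|^2+o(\varepsilon^2),\label{eq:mse}\\
\EE\big[W_2^2(q_{\theta_n},p)\big]&=\frac1N\,\Eg_\alpha+\tau\,\Eo_\alpha+o(\varepsilon^2),\nonumber
\end{align}
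where $\Eg_\alpha=\operatorname{Tr}(M_\alpha H^{-1}\Psi H^{-1})$ and $\Eo_\alpha=\operatorname{Tr}(M_\alpha\Gamma)$. For $\alpha>0$,
\[
\Eg_\alpha=\sum_{k\ge1}\frac{\|S_\alpha\varphi_k\|^2}{\nu_k},\qquad
\Eo_\alpha=\sum_{k\ge1}\frac{|\Gamma^{1/2}J^*D_\alpha\varphi_k|^2}{\nu_k}.
\]
If moreover $r>0$, $w=1$ and $\pi(t)\propto1/t$, then
\begin{equation}\label{eq:opt}
\Eo_\alpha\le\frac{(1+\alpha)^2}{8\alpha}\,\chi\,\log\frac Tr\,\sum_{k=1}^P\frac{h_k}{\nu_k},
\end{equation}
where $h_1\ge\dots\ge h_P$ are the eigenvalues of $H$ and $\chi=\sup_{t\in[r,T],\,x}\|\id+t\nabla s_t(x)\|$.
\end{cor}

For log-concave data, $\chi\le1$. The factor $\log(T/r)$ matches the divergence at small stopping times found in~\cite{htmp}.

\subsection{The worst case over all architectures}

The optimization error can be removed by lowering $\tau$. The generalization error cannot, and its benchmark is $\Var_p(f)/N$, the mean squared error of an average of $N$ samples from $p$. When $r=0$, this is the error of the training set itself. Define
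\[
\kappa(\alpha)=\Big(\frac{1+c_\alpha}2\Big)^2=\frac{(1+\sqrt\alpha)^4}{16\,\alpha},\qquad\kappa(0)=\infty .
\]

\begin{thm}[Sharp generalization law, proof in Appendix~\ref{app:main}]\label{thm:main}
Let $w=1$, $\alpha\ge0$ and $P\ge1$. Every network with $P$ parameters satisfies
\[
\sup_{f}\frac{\|S_\alpha f\|^2}{\Var_pf}\le\kappa(\alpha)
\qquad\text{and}\qquad
\Eg_\alpha\le\kappa(\alpha)\sum_{k=1}^P\frac1{\nu_k},
\]
where $f$ ranges over nonconstant statistics. If $r=0$, then for every data distribution both inequalities become equalities after taking the supremum over networks with $P$ parameters and arbitrary horizon $T$.
\end{thm}

Since $\kappa(1)=1$, the reverse SDE reproduces every statistic with a leading generalization error no larger than that of $N$ true samples. This includes the weights of well-separated modes: no isoperimetric constant, dimension or condition number enters the first bound. For $r=0$ and every other $\alpha$, some architecture does strictly worse than the training set. For the ODE it can do worse by an arbitrary factor, even with one parameter and Gaussian data. The loss is the same for $\alpha$ and $1/\alpha$.

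The second bound also improves on the usual route through path space. Girsanov's theorem and a transport inequality charge every parameter the global constant, which gives at best $P/\nu_1$. Theorem~\ref{thm:main} charges each eigenvalue once. For fixed data, the sum has order $P^{1-1/d}$ if $d\ge2$, and order $\log P$ if $d=1$.

\begin{cor}[Gaussian data and affine scores, proof in Appendix~\ref{app:main}]\label{cor:gauss}
Let $r=0$, $w=1$, $\alpha>0$, and let $\pd$ be Gaussian with covariance eigenvalues $\lambda_i$. Cut $[0,T]$ into intervals of length $\gamma$. Let $v-s$ be an arbitrary affine map of $x$, with separate parameters on each interval. Then
\[
\lim_{T\to\infty}\lim_{\gamma\to0}\Eg_\alpha=\sum_i\lambda_i+\sum_{i\le j}\frac{\lambda_i\lambda_j}{\lambda_i+\lambda_j}.
\]
\end{cor}

A kernel on the power spectrum therefore appears as the part of $\sum_k1/\nu_k$ that comes from polynomials of degree at most two. The limit does not depend on $\alpha$, so the affine model hides the factor $\kappa(\alpha)$. The corresponding term in~\cite[Corollary~2]{htmp} has order $\gamma/N$, under the idealization, stated there, that errors are independent across time. With a shared dataset the errors add coherently, and the order is $1/N$.

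\subsection{Uniqueness of the non-amplifying pipeline}

Let $r=0$. We now allow any measurable weighting such that $w$ and $1/w$ are locally bounded on $(0,\infty)$. We also allow samplers outside the family~\eqref{eq:sde}. A \emph{regular sampler} is any rule $v\mapsto q_v$ with $q_s=p$ for which there is a bounded operator $D:L_0^2\to\HH$ with two properties:
\begin{enumerate}
\item[(i)] for each test field $K$ and each statistic $f$, the function $\theta\mapsto q_{s+\theta K}(f)$ is measurable and has derivative $\ip{Df}K$ at $0$;
\item[(ii)] $D_1^*D=\id$.
\end{enumerate}
The scores of $(1+\theta g)p$ are $s+\theta D_1g+o(\theta)$. So (ii) is the linearized form of the requirement that exact scores produce the right distribution. By Theorem~\ref{thm:sampler}, the sampler~\eqref{eq:sde} is regular for each $\alpha>0$.

A weighting and a sampler are \emph{non-amplifying} if, for every one-parameter network $s+\theta K$ with $K\ne0$ a test field and every statistic $f$, the coefficient of $1/N$ in the mean squared error of $q_{\theta_n}(f)$ is at most $\Var_pf$.

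\begin{thm}[Uniqueness, proof in Appendix~\ref{app:unique}]\label{thm:unique}
Fix any data distribution, with $r=0$. A weighting and a regular sampler are non-amplifying if and only if $w$ is almost everywhere constant and $D=D_1$. If $D=D_1$ and $w(t)\to0$ as $t\to0$, then the ratio of the above coefficient to $\Var_pf$ is unbounded over $K$ and $f$.
\end{thm}

The last statement applies to the noise-prediction weighting $w(t)=t$.

\subsection{Convex classes of any dimension}

We now drop Assumption~\ref{ass:net}. Let $\pd$ be supported in a ball of radius $R$, and let $r>0$, $w=1$ and $\alpha>0$. If the denoiser $x+tv(t,x)$ takes values in that ball, then $e=v-s$ belongs to
\[
\mathcal B=\{e\in\HH:\ |e(t,x)|\le2R/t,\quad e(t,\cdot)=0\text{ for }t>T\}.
\]
A \emph{convex model} is a proper, convex, lower semicontinuous penalty $\Omega$ on $\HH$ that is infinite outside $\mathcal B$. Under this output constraint, examples are arbitrary closed convex classes, kernel ridge regression, and infinitely wide two-layer networks with the variation-norm penalty~\cite{bach}.

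Let $\hat e$ minimize the sum of $\Omega(e)$ and the empirical loss of $s+e$, averaged exactly over $(t,z)$. Let $e_*$ minimize the population version. The approximation error of the model is $a=\|e_*\|$.

\begin{thm}[Uniform variance bound, proof in Appendix~\ref{app:convex}]\label{thm:convex}
There are a sequence $\omega_N\to0$, depending only on $\pd$ and $r$, and a constant $C$, depending only on $\alpha$ and $R^2/r$, such that the following holds. For every $N$, every $T$, every convex model and every statistic $f$,
\[
\sqrt{N\Var\big(q_{s+\hat e}(f)\big)}\le(1+\omega_N)\sqrt{\kappa(\alpha)\Var_pf}+C\|f\|_\infty\big(a+N^{-1/2}\big)^{1/2}.
\]
The variance on the left is over the training set.
\end{thm}

The model may have infinitely many parameters and may change with $N$. For $\alpha=1$ and $a\to0$, two models trained on independent datasets agree on each statistic asymptotically at least as well as two independent samples of size $N$ from $p$.

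\section*{Conclusion}

The end-to-end error of a diffusion model remains computable beyond Gaussian data and affine scores. Its worst case over architectures factors into a term for the data and a term for the sampler, and it singles out likelihood weighting with the reverse SDE.

These results have limits. Theorems~\ref{thm:sgd}--\ref{thm:unique} concern a fixed realizable network, trained in a neighborhood of a nondegenerate minimum and sampled in continuous time. The extremal networks are built from the data distribution and may need a long horizon, so the ODE can still be preferable for a particular network. Theorem~\ref{thm:convex} removes realizability and finite dimension, but it controls only the variance, and its constant $C$ is exponential in $R^2/r$. Degenerate minima of nonconvex networks remain open.

\appendix

\section{Denoising score matching error}
\subsection{Proof of Theorem~\ref{thm:sgd}}\label{app:sgd}

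\paragraph{Factorization of $\Psi$.}
Write $y=x+\sqrt tz$, so that
\[
\psi(x)=\int_r^Tw(t)\,\EE_z\big[J(t,y)^\top\big(s_t(y)+z/\sqrt t\big)\big]dt .
\]
Let $\mathsf g_t$ be the density of $\mathcal N(0,t\id)$. For a bounded $h\in L_0^2(\pd)$,
\[
Q_t^1Ah(y)=\EE[h(x)\mid y]=\frac1{p_t(y)}\int h(x)\,\mathsf g_t(y-x)\,\pd(dx).
\]
Differentiating in $y$ gives $D_1Ah(t,y)=-\EE[h(x)(s_t(y)+z/\sqrt t)\mid y]$. Hence $\EE[h\psi]=-J^*wD_1Ah$. Since $\psi$ is centered and such functions $h$ are dense, the formula for $\Psi$ follows.

\paragraph{Preliminary bounds.}
The $\theta$-derivatives of $\ell$ of orders one to three are bounded by a polynomial $G$ in $|x|+|z|$. Its value $G_j$ at step $j$ has all moments, and its law does not depend on $j$ or $N$. Let $F_N$ be the mean of $\ell$ over the dataset and over $(t,z)$, and set
\[
Z=\sup_\Theta\big(|\nabla F_N-\nabla F|+\|\nabla^2F_N-\nabla^2F\|\big).
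\]
For $m>\max(P,2)$, the space $W^{1,m}(\Theta)$ embeds in $C(\Theta)$. The Marcinkiewicz--Zygmund inequality, applied at each $\theta$, then gives $\EE Z^m=O(N^{-m/2})$. The same bound follows for smaller $m$.

\paragraph{Fourth moment.}
Let $g_j$ be the stochastic gradient at step $j$. The projection is nonexpansive, so
\[
|\delta_{j+1}|^4\le|\delta_j|^4-4\tau|\delta_j|^2\,g_j\cdot\delta_j+C\tau^2|\delta_j|^2G_j^2+C\tau^4G_j^4 .
\]
Given the data and the past, $g_j\cdot\delta_j$ has mean at least $\mu|\delta_j|^2-Z|\delta_j|$. Put $a_j=\EE|\delta_j|^4$. The Cauchy--Schwarz and Young inequalities give
\[
a_{j+1}\le(1-4\mu\tau)a_j+4\tau\EE[Z|\delta_j|^3]+C\tau^2a_j^{1/2}+C\tau^4\le(1-2\mu\tau)a_j+C\tau\varepsilon^4 .
\]
Since $n\ge\tau^{-2}$, we get $a_j=O(\varepsilon^4)$ for all $j\ge n_0:=\lfloor n/2\rfloor$.

\paragraph{Linearization.}
Let $g_j^*$ be the gradient at $\theta^*$ computed with the sample of step $j$. Define $\eta_{n_0}=0$ and $\eta_{j+1}=(\id-\tau H)\eta_j-\tau g_j^*$. The difference $d_j=\delta_j-\eta_j$ satisfies
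\[
d_{j+1}=(\id-\tau H)d_j-\tau b_j-\tau m_j+\zeta_j ,
\]
with the following three terms.
\begin{itemize}
\item $b_j=\nabla F_N(\theta_j)-\nabla F_N(\theta^*)-H\delta_j$. It is bounded by $Z|\delta_j|+C|\delta_j|^2$, so $\|b_j\|_{L^2}=O(\varepsilon^2)$.
\item $m_j$ is $g_j-g_j^*$ minus its conditional mean. These are martingale differences, and $\|m_j\|_{L^2}\le\|G_j\delta_j\|_{L^2}=O(\varepsilon)$.
\item $\zeta_j$ is the correction made by the projection. It is at most $\tau G_j$, and it vanishes unless $|\delta_j|+\tau G_j$ exceeds the radius of $\Theta$. So $\EE|\zeta_j|^2\le C\tau^2\EE[G_j^2(|\delta_j|+\tau G_j)^3]=O(\tau^2\varepsilon^3)$.
\end{itemize}
Unroll the recursion, using $\|\id-\tau H\|\le1-c\tau$ and the orthogonality of the $m_j$. This gives $\|d_n\|_{L^2}=O(\varepsilon^2+\sqrt\tau\varepsilon+\varepsilon^{3/2})=O(\varepsilon^{3/2})$.

Given the data, the $g_j^*$ are i.i.d. Their conditional mean has second moment $\Psi/N$, and their conditional covariance has mean $B-\Psi/N$. Up to terms exponentially small in $1/\tau$,
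\[
\EE[\eta_n\eta_n^\top]=\frac1NH^{-1}\Psi H^{-1}+\tau^2\sum_{j\ge0}(\id-\tau H)^j\Big(B-\frac\Psi N\Big)(\id-\tau H)^j .
\]
The last term $X$ solves $HX+XH-\tau HXH=\tau(B-\Psi/N)$, so $X=\tau\Gamma+O(\varepsilon^4)$. Replacing $\eta_n$ by $\delta_n$ changes the second moment by $O(\varepsilon^{5/2})$. \qed

\section{Diffusion model error}
\subsection{Proof of Theorem~\ref{thm:sampler}}\label{app:sampler}

\paragraph{Part (a).}
Let $f,g$ be statistics and $\alpha,\beta\ge0$. Put $f_t=Q_t^\alpha f$, $g_t=Q_t^\beta g$ and $L_t=\Delta+s_t\cdot\nabla$. On bounded time intervals, $f_t$, $g_t$ and their spatial derivatives are bounded. The backward Kolmogorov equation and the heat equation read
\[
\partial_tf_t=\tfrac12s_t\cdot\nabla f_t+\tfrac\alpha2L_tf_t,\qquad
\partial_tg_t=\tfrac12s_t\cdot\nabla g_t+\tfrac\beta2L_tg_t,\qquad
\partial_tp_t=\tfrac12\dv(p_ts_t).
\]
Differentiate $\int f_tg_tp_t$. The three transport terms add up to $\frac12\int\dv(f_tg_tp_ts_t)=0$. Integrating the other two by parts, which the Gaussian tails of $p_t$ allow, gives
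\begin{equation}\label{eq:energy}
\frac d{dt}\int f_tg_t\,p_t=-\frac{\alpha+\beta}2\int\nabla f_t\cdot\nabla g_t\,p_t .
\end{equation}
Taking $g=1$ shows that $f_t$ stays centered if $f$ is. Now take $g=f$ and $\beta=\alpha$. The Poincar\'e inequality for $p_t$ gives
\[
\int f_t^2p_t\le\big(1+\nu_1(t-r)\big)^{-\alpha}\|f\|^2 .
\]
For $\alpha,\beta>0$ and centered $f,g$, we can therefore integrate~\eqref{eq:energy} up to infinity:
\[
\int_r^\infty\!\!\int\nabla f_t\cdot\nabla g_t\,p_t\,dt=\frac2{\alpha+\beta}\ip fg .
\]
This proves (a) for statistics, and by density on $L_0^2$. For $\alpha=1$, the extension is still $\nabla\EE[f(X_r)\mid X_t=\cdot\,]$. Indeed, this conditional mean equals $((fp)*\mathsf g_{t-r})/p_t$, whose gradient at each point is continuous in $f\in L^2(p)$.

\paragraph{Part (b).}
We need a version, for random displacements, of the classical linearization of $W_2$ by a negative Sobolev norm; see~\cite{peyre}. For $g\in L_0^2$, set
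\[
\|g\|_{-1}^2=\sum_k\frac{\ip g{\varphi_k}^2}{\nu_k}=\sup_{0\ne f\in C_c^\infty}\frac{\ip fg^2}{\|\nabla f\|^2_{L^2(p)}} .
\]

\begin{lem}\label{lem:w2}
Let $Y\sim p$, and let $V$ be a square-integrable random vector on the same probability space. Then
\[
\lim_{\eta\downarrow0}\frac{W_2(\Law(Y+\eta V),p)}\eta=\mathsf n(V):=\sup_{0\ne f\in C_c^\infty}\frac{\EE[\nabla f(Y)\cdot V]}{\|\nabla f\|_{L^2(p)}} .
\]
\end{lem}

\begin{proof}
Call the distance $d_\eta$, so that $d_\eta\le\eta\|V\|_{L^2}$. Expand $\EE f(Y+\eta V)-\EE f(Y)$ once directly and once along an optimal coupling. This gives $\eta\,\EE[\nabla f(Y)\cdot V]\le\|\nabla f\|_{L^2(p)}d_\eta+O(\eta^2)$, and the lower bound follows.

Both $d_\eta/\eta$ and $\mathsf n(V)$ depend only on the law of $(Y,V)$, and both are $1$-Lipschitz in $V\in L^2$. That law can be realized with $V$ a function of $Y$ and an independent uniform variable. By density, it suffices to prove the upper bound for $V=V_I(Y)$, where $I$ is independent of $Y$ with finitely many values and each $V_i$ is a smooth compactly supported field.

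For small $\eta$, each map $\id+\eta V_i$ is a diffeomorphism equal to the identity outside a fixed ball. By a change of variables, $Y+\eta V$ has density $(1+\eta g_\eta)p$, where $g_\eta$ converges uniformly to $g=-\dv(p\,\EE_IV_I)/p$. Integration by parts gives $\|g\|_{-1}=\mathsf n(V)$.

Solve $-L\phi=g_\eta$. The curve $(1+u\eta g_\eta)p$, $u\in[0,1]$, satisfies the continuity equation with flux $\eta p\nabla\phi$. By the Benamou--Brenier formula~\cite{bb}, $d_\eta^2$ is at most the integral of the squared flux divided by the density. Hence
\[
d_\eta^2\le\frac{\eta^2\|g_\eta\|_{-1}^2}{1-\eta\|g_\eta\|_\infty}.
\]
Finally, $\|g_\eta\|_{-1}\to\|g\|_{-1}$ because $\nu_1>0$.
\end{proof}

Run~\eqref{eq:sde} with parameters $\theta$ and $\theta^*$, using the same initial point and noise. Call the solutions $Y^\theta$ and $Y$. Let $V_u\in\RR^{d\times P}$ solve
\[
\dot V_u=\tfrac{1+\alpha}2\big(\nabla s_{T-u}(Y_u)V_u+J(T-u,Y_u)\big),\qquad V_0=0 .
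\]
The variable $\sup_u|Y_u|$ has all moments. By Assumption~\ref{ass:net}(i) and Gr\"onwall's lemma, $\sup_u|Y_u^\theta-Y_u|$ is $O(|\delta|)$ in every $L^m$. A second-order Taylor expansion of $v$ and a second use of Gr\"onwall's lemma give
\begin{equation}\label{eq:tangent}
\|Y^\theta_{T-r}-Y_{T-r}-V_{T-r}\delta\|_{L^2}\le C|\delta|^2 .
\end{equation}
Let $\Phi_u$ be the Jacobian of the exact flow from time $u$ to time $T-r$. Variation of constants gives $V_{T-r}=\frac{1+\alpha}2\int\Phi_uJ(T-u,Y_u)\,du$. The Markov property gives $\EE[\Phi_u^\top\nabla f(Y_{T-r})\mid Y_u]=\nabla Q^\alpha_{T-u}f(Y_u)$. Since $Y_u\sim p_{T-u}$,
\[
\EE[\nabla f(Y_{T-r})\cdot V_{T-r}\delta]=\ip{D_\alpha f}{J\delta}.
\]
The right side involves only $t\le T$, so it also makes sense for $\alpha=0$. With~\eqref{eq:tangent}, this proves the expansion of $q_\theta(f)$.

Lemma~\ref{lem:w2} and~\eqref{eq:tangent} give $W_2(q_\theta,p)=\mathsf n(V_{T-r}\delta)+o(|\delta|)$. The remainder is uniform in the direction of $\delta$, by the Lipschitz property and compactness of the sphere. The quantity $\mathsf n(V)$ is the norm of the orthogonal projection of $V$ on the closed span of the variables $\nabla f(Y)$. So $\mathsf n(V_{T-r}\delta)^2$ is a quadratic form in $\delta$. For $\alpha>0$ it equals $\|D_\alpha^*J\delta\|_{-1}^2$. \qed

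\subsection{Proof of Corollary~\ref{cor:full}}\label{app:full}

By Theorem~\ref{thm:sampler}(b), each squared error is a quadratic form in $\delta$ plus a remainder that is $o(|\delta|^2)$ and bounded on $\Theta$. For any $\eta>0$, this remainder is at most $\eta|\delta|^2+C_\eta|\delta|^4$ in absolute value. By Theorem~\ref{thm:sgd} its mean is $o(\varepsilon^2)$. The expansions follow by inserting $\EE[\delta_n\delta_n^\top]$ and the factorization of $\Psi$.

For~\eqref{eq:opt}, the conditional covariance of $z$ given $y=x+\sqrt tz$ is $\id+t\nabla s_t(y)$. Hence
\[
B=\int_r^T\frac{\EE_{p_t}[J^\top(\id+t\nabla s_t)J]}{t\,\pi(t)}\,dt\preceq\chi\log\frac Tr\,H,
\qquad
\Gamma=\int_0^\infty e^{-uH}Be^{-uH}du\preceq\frac\chi2\log\frac Tr\,\id .
\]
The fields $D_\alpha\varphi_k/c_\alpha$ are orthonormal, and the nonzero eigenvalues of $JJ^*$ are the $h_k$. So $\sum_{k\le m}|J^*D_\alpha\varphi_k|^2\le c_\alpha^2\sum_{k\le\min(m,P)}h_k$ for every $m$. Summation by parts against the nonincreasing sequence $1/\nu_k$ concludes. \qed

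\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:gauss}}\label{app:main}

We use Buzano's inequality in the following form.

\begin{lem}\label{lem:buzano}
Let $x,y,y'$ belong to a real Hilbert space of dimension at least two.
\begin{enumerate}
\item[(a)] If $\|y'\|^2\le\ip{y'}y$, then $|\ip x{y'}|\le\frac12(\|x\|\|y\|+|\ip xy|)$.
\item[(b)] $\sup_{\|K\|=1}|\ip xK\ip Ky|=\frac12(\|x\|\|y\|+|\ip xy|)$.
\end{enumerate}
\end{lem}

\begin{proof}
The hypothesis of (a) says that $\|y'-y/2\|\le\|y\|/2$, and (a) follows by Cauchy--Schwarz. Taking $y'=\ip KyK$ gives the upper bound in (b). For equality, assume $x,y\ne0$ and, after a change of sign, $\ip xy\ge0$. Then take $K$ proportional to $x/\|x\|+y/\|y\|$.
\end{proof}

\paragraph{Upper bounds.}
Let $\alpha>0$. For $w=1$, the operator $\Pi=JH^{-1}J^*$ is the orthogonal projection on the range of $J$, and $S_\alpha=A^*D_1^*\Pi D_\alpha$. Apply Lemma~\ref{lem:buzano}(a) with $x=D_\alpha f$, $y=D_1g$ and $y'=\Pi y$. By~\eqref{eq:gram},
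\[
|\ip{D_\alpha f}{\Pi D_1g}|\le\tfrac12\big(c_\alpha\|f\|\|g\|+|\ip fg|\big)\le\sqrt{\kappa(\alpha)}\,\|f\|\|g\| .
\]
Since $\|A\|\le1$, we obtain $\|S_\alpha\|^2\le\kappa(\alpha)$. The rank of $S_\alpha$ is at most $P$. So the numbers $\|S_\alpha\varphi_k\|^2$ lie in $[0,\kappa(\alpha)]$ and sum to at most $P\kappa(\alpha)$. As $1/\nu_k$ is nonincreasing, $\Eg_\alpha\le\kappa(\alpha)\sum_{k\le P}1/\nu_k$.

\paragraph{Sharpness for $\alpha>0$.}
Let $r=0$, and set
\[
E_k=\frac{D_\alpha\varphi_k/c_\alpha+D_1\varphi_k}{\sqrt{2+2/c_\alpha}},\qquad k=1,\dots,P .
\]
By~\eqref{eq:gram}, these fields are orthonormal, and
\[
D_\alpha^*E_k=\frac{c_\alpha+1}{\sqrt{2+2/c_\alpha}}\,\varphi_k,\qquad D_1^*E_k=\frac{1+1/c_\alpha}{\sqrt{2+2/c_\alpha}}\,\varphi_k .
\]
If $\Pi$ projects on their span, then $D_1^*\Pi D_\alpha$ is $\frac{1+c_\alpha}2=\sqrt{\kappa(\alpha)}$ times the projection on the span of $\varphi_1,\dots,\varphi_P$. This operator attains both bounds.

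Now approximate each $E_k$ in $\HH$ by a test field $K_k$. For $T$ beyond their supports, $v=s+\sum_k\theta_kK_k$ is a network. The influence operators of these networks have rank at most $P$ and converge in norm to the operator above. They therefore converge in Hilbert--Schmidt norm, so both bounds are approached.

\paragraph{Sharpness for $\alpha=0$.}
Let $r=0$, and fix $f\in C_c^\infty$ with $\Var_pf=1$. Write $\|\cdot\|_{T'}$ for the norm of $\HH$ restricted to $t\le T'$. By~\eqref{eq:energy}, $Q_t^0f$ has variance one under $p_t$ for all $t$. The Poincar\'e inequality then gives
\[
\|D_0f\|_{T'}^2\ge\tfrac14\log(1+\nu_1T'),\qquad\text{while}\quad\|D_1f\|_{T'}\to1\quad\text{as }T'\to\infty .
\]
By Lemma~\ref{lem:buzano}(b) and density, there are unit test fields $K_1$ for which $|\ip{D_0f}{K_1}\ip{K_1}{D_1f}|$ is arbitrarily large. Complete $K_1$ to an orthonormal family with test fields $K_2,\dots,K_P$ orthogonal to $D_1f$. For the resulting network, that product equals $|\ip f{S_0f}|$, which is at most $\|S_0f\|$. Finally, the definition of $M_0$ gives $\Eg_0\ge\|S_0f\|^2/\|\nabla f\|^2_{L^2(p)}$. \qed

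\paragraph{Proof of Corollary~\ref{cor:gauss}.}
The eigenfunctions of $-L$ are the products of Hermite polynomials in the principal coordinates. The one with multi-index $(n_i)$ has eigenvalue $\sum_in_i/\lambda_i$. The exact sampler is a Gaussian process with independent principal coordinates. By Mehler's formula, $Q_t^\alpha$ maps each Hermite polynomial $\varphi$ of $p$ to a multiple of the corresponding one of $p_t$.

If $\varphi$ has degree at least three, then $D_\alpha\varphi$ is orthogonal to all affine fields, and $S_\alpha\varphi=0$. If it has degree one or two, then $D_\alpha\varphi$ is affine in $x$, with coefficients continuous in $t$. In that case $\Pi D_\alpha\varphi\to D_\alpha\varphi$ as $\gamma\to0$ and then $T\to\infty$, so $S_\alpha\varphi\to D_1^*D_\alpha\varphi=\varphi$. Summing the inverse eigenvalues over degrees one and two gives the formula. \qed

\subsection{Proof of Theorem~\ref{thm:unique}}\label{app:unique}

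For a regular sampler, $q_{s+\theta K}(f)-p(f)$ is bounded and equals $\theta\ip{Df}K+o(\theta)$. As in Appendix~\ref{app:full}, Theorem~\ref{thm:sgd} shows that the coefficient of $1/N$ is
\[
\frac{\ip{Df}K^2\,\|D_1^*wK\|^2}{\ip K{wK}^2}.
\]
If $w$ is constant and $D=D_1$, this is at most $\|f\|^2$, because $D_1$ is an isometry.

Conversely, suppose that it is always at most $\bar\kappa\|f\|^2$. Then, for all $f,g\in L_0^2$,
\[
|\ip{Df}K\ip{wK}{D_1g}|\le\sqrt{\bar\kappa}\,\|f\|\|g\|\ip K{wK}.
\]
Let $I$ be an open interval with compact closure in $(0,\infty)$, and let the subscript $I$ denote restriction to $t\in I$. The fields $w^{1/2}K$, with $K$ a test field supported in $I$, are dense in the restricted space. So Lemma~\ref{lem:buzano}(b) gives
\begin{equation}\label{eq:necessary}
\|w^{-1/2}Df\|_I\,\|w^{1/2}D_1g\|_I+|\ip{Df}{D_1g}_I|\le2\sqrt{\bar\kappa}\,\|f\|\|g\| .
\end{equation}

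\paragraph{The weighting determines the sampler.}
Take $\bar\kappa=1$ and $g=f\ne0$, and let $I$ increase to $(0,\infty)$. The inner product in~\eqref{eq:necessary} tends to $\|f\|^2$. Both norms are therefore nonzero, hence both are finite, and
\[
\|w^{-1/2}Df\|\,\|w^{1/2}D_1f\|\le\|f\|^2=\ip{w^{-1/2}Df}{w^{1/2}D_1f}.
\]
This is equality in Cauchy--Schwarz, so $Df=c_f\,wD_1f$ for some $c_f>0$. The maps $D$ and $wD_1$ are linear and the second is injective, so $c_f=c$ does not depend on $f$. Put $\omega=cw-1$. From $D_1^*D=D_1^*D_1$ we obtain
\begin{equation}\label{eq:zero}
\int_0^\infty\omega(t)\,\|\nabla Q_t^1f\|_{L^2(p_t)}^2\,dt=0\qquad\text{for all }f\in L^2(p),
\end{equation}
with absolute convergence. Separating real and imaginary parts extends this to complex $f$. It remains to show that $\omega=0$.

\paragraph{The weighting is constant.}
Fix $0<\sigma<\lambda_{\min}(\Sigma)$. For $\xi\in\RR^d$, the uncentered function $f_\xi(x)=e^{i\xi\cdot x}\mathsf g_\sigma(x)/p(x)$ is bounded. A Gaussian convolution gives
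\[
|Q_t^1f_\xi|^2=e^{-\lambda y(t)}\Big(\frac{\mathsf g_{\sigma+t}}{p_t}\Big)^2,\qquad\lambda=|\xi|^2,\qquad y(t)=\frac{\sigma t}{\sigma+t}.
\]
Let $b(t)=\int\mathsf g_{\sigma+t}^2/p_t\ge1$. The integrated form of~\eqref{eq:energy} extends to $L^2(p)$ by density. For $\xi=0$, it shows that $b$ is absolutely continuous and nonincreasing. For general $\xi$, it gives
\begin{equation}\label{eq:packet}
\|\nabla Q_t^1f_\xi\|^2_{L^2(p_t)}=-\big(e^{-\lambda y}b\big)'=(\lambda y'b-b')\,e^{-\lambda y}\quad\text{for a.e. }t.
\end{equation}
Both $y'b$ and $-b'$ are nonnegative, and $y\le\sigma$. Absolute convergence in~\eqref{eq:zero} thus makes $\omega y'b$ and $\omega b'$ integrable.

Regard $\omega$ and $b$ as functions of $y\in(0,\sigma)$. Set $U=\omega b$ on $(0,\sigma)$ and $U=0$ beyond, and let $\Lambda(y)=\int_0^{\min(y,\sigma)}\omega\,db$. Equations~\eqref{eq:zero} and~\eqref{eq:packet} and an integration by parts give
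\[
0=\lambda\int_0^\infty e^{-\lambda y}U\,dy-\int_0^\infty e^{-\lambda y}\,d\Lambda=\lambda\int_0^\infty e^{-\lambda y}(U-\Lambda)\,dy
\]
for every $\lambda>0$. The Laplace transform is injective, so $\omega b=\Lambda$ almost everywhere on $(0,\sigma)$. Then $d\Lambda=\Lambda\,db/b$, so $\Lambda/b$ is constant. Since $\Lambda(0)=0$, we get $\omega=0$. Therefore $w=1/c$ and $D=D_1$.

\paragraph{Weightings that vanish at zero.}
Let $D=D_1$, and suppose that $\bar\kappa<\infty$. Fixing $g\neq0$ in~\eqref{eq:necessary} shows that $w^{-1/2}D_1$ is bounded. The functions $f_\xi$ all have squared $L^2(p)$ norm $b(0)$. By~\eqref{eq:packet}, for every $t_0>0$,
\[
\liminf_{|\xi|\to\infty}\|w^{-1/2}D_1f_\xi\|^2\ge\frac{b(0)}{\sup_{t\le t_0}w(t)} .
\]
If $w(t)\to0$ as $t\to0$, the right side is unbounded as $t_0\to0$, a contradiction. \qed

\section{Error for convex classes}
\subsection{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

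Here $C$ depends only on $\alpha$ and $R^2/r$. We use repeatedly that $\int_r^\infty(2R/t)^2dt=4R^2/r$. In particular, $\|e\|\le C$ on $\mathcal B$.

\paragraph{Step 1: linearizing the sampler.}
We claim that, for $e,e'\in\mathcal B$,
\begin{equation}\label{eq:girs}
|q_{s+e}(f)-q_{s+e'}(f)-\ip{D_\alpha f}{e-e'}|\le C\|f\|_\infty\max(\|e\|,\|e'\|)\,\|e-e'\| .
\end{equation}
Along the exact sampler, let $M^e=c_\alpha\int e(T-u,Y_u)\cdot dW_u$. Its bracket $[M^e]$ is at most $C$, and its terminal value has mean $c_\alpha^2\|e\|^2$. Let $Z^e=\exp(M^e-\frac12[M^e])$. By Girsanov's theorem, \eqref{eq:sde} with $v=s+e$ has a unique weak solution, and $q_{s+e}(f)=\EE[f(Y_{T-r})Z^e]$. It\^o's isometry gives
\[
\EE(Z^e_u-1)^2\le2c_\alpha^2\|e\|^2+2c_\alpha^2\int_0^u\Big(\frac{2R}{T-u'}\Big)^2\EE(Z^e_{u'}-1)^2\,du' .
\]
By Gr\"onwall's lemma, $\|Z^e-1\|_{L^2}\le C\|e\|$. It follows that $\|Z^e[M^e]^{1/2}\|_{L^2}\le C\|e\|$.

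Put $h=e-e'$. At a point $\bar e$ of the segment $[e',e]$, the derivative of $Z^{\bar e}$ in the direction $h$ is
\[
M^h+(Z^{\bar e}-1)M^h-Z^{\bar e}[M^{\bar e},M^h].
\]
By Cauchy--Schwarz, the last two terms have $L^1$ norm at most $C\|\bar e\|\|h\|$. For the first, It\^o's formula gives
\[
f(Y_{T-r})=Q_T^\alpha f(Y_0)+\sqrt\alpha\int\nabla Q^\alpha_{T-u}f(Y_u)\cdot dW_u ,
\]
so $\EE[f(Y_{T-r})M^h]=\ip{D_\alpha f}h$. Integrating along the segment proves~\eqref{eq:girs}.

\paragraph{Step 2: moments of the empirical density.}
Let $\rho_t=\frac1N\sum_i\mathsf g_t(\cdot-x_i)/p_t$ and $\xi=\rho_r-1$. Then $\rho_t=Q_t^1\rho_r$, so $\nabla\rho=D_1\xi$. For $x$ in the support of the data and $t\ge r$, Jensen's inequality gives
\[
\int\frac{\mathsf g_t(y-x)^4}{p_t(y)^3}\,dy\le\EE_{x'\sim\pd}\int\frac{\mathsf g_t(y-x)^4}{\mathsf g_t(y-x')^3}\,dy=\EE_{x'}e^{6|x-x'|^2/t}\le e^{24R^2/r}.
\]
At each point, $\rho_t-1$ is an average of $N$ i.i.d.\ centered variables. Hence $\EE\int(\rho_t-1)^4p_t\le C/N^2$, and so
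\[
\EE\|\xi\|^4\le\frac C{N^2},\qquad\EE U^2\le\frac C{N^2},\qquad\text{where}\quad U^2=\int_r^\infty\Big(\frac{2R}t\Big)^2\!\int(\rho_t-1)^4p_t\,dt .
\]

\paragraph{Step 3: training is nearly a proximal map.}
By Gaussian integration by parts, the empirical loss of $s+e$ equals $\frac12\ip e{\rho e}-\ip e{D_1\xi}$ plus a constant. Adding $\Omega$ gives a strictly convex lower semicontinuous function on the weakly compact set $\mathcal B$. So $\hat e$ exists and is unique.

Let $\prox(y)$ be the minimizer of $\frac12\|e-y\|^2+\Omega(e)$. Then $e_*=\prox(0)$. Put $\tilde e=\prox(D_1\xi)$, so that $\|\tilde e-e_*\|\le\|\xi\|$. Adding the variational inequalities for $\hat e$ and $\tilde e$ gives $\ip{\rho\hat e-\tilde e}{\tilde e-\hat e}\ge0$. Hence $\Delta:=\|\hat e-\tilde e\|$ is at most $\|(\rho-1)\hat e\|$. Since $|\hat e|\le2R/t$, Cauchy--Schwarz yields
\[
\Delta^2\le U\|\hat e\|\le U(\Delta+a+\|\xi\|),\qquad\text{so}\qquad\Delta^2\le U^2+2U(a+\|\xi\|).
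\]
By Step 2, $\EE\Delta^2\le CN^{-1}(a+N^{-1/2})$. Apply~\eqref{eq:girs} to the pairs $(\hat e,\tilde e)$ and $(\tilde e,e_*)$:
\[
|q_{s+\hat e}(f)-q_{s+e_*}(f)-\ip{D_\alpha f}{\tilde e-e_*}|\le C\|f\|_\infty\big(\Delta+(a+\|\xi\|)\|\xi\|\big).
\]
The right side has $L^2$ norm at most $C\|f\|_\infty N^{-1/2}(a+N^{-1/2})^{1/2}$. This accounts for the second term in the theorem. It remains to bound the variance of $\sqrt N\ip{D_\alpha f}{\tilde e}$.

\paragraph{Step 4: the variance.}
That variable equals $\Phi(\sqrt N\xi)$, where
\[
\Phi(g)=\sqrt N\,\ip{D_\alpha f}{\prox(D_1g/\sqrt N)},\qquad g\in L_0^2 .
\]
Proximal maps are firmly nonexpansive: an input increment $y$ produces an output increment $y'$ with $\|y'\|^2\le\ip{y'}y$. Lemma~\ref{lem:buzano}(a) and~\eqref{eq:gram} show that $\Phi$ is Lipschitz with constant $\sqrt{\kappa(\alpha)}\|f\|$, for every $N$ and $\Omega$.

The variable $\sqrt N\xi$ is a normalized sum of i.i.d.\ centered, square-integrable elements of $L_0^2$. Its covariance operator is $AA^*\preceq\id$. By the central limit theorem in Hilbert space, it converges in law to a centered Gaussian element $\mathcal G$ with the same covariance. The second moments agree, so the $2$-Wasserstein distance $\omega_N$ between the two laws tends to zero. This distance depends only on $\pd$, $r$ and $N$.

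The Gaussian Poincar\'e inequality gives $\Var\Phi(\mathcal G)\le\kappa(\alpha)\|f\|^2$. Coupling $\sqrt N\xi$ optimally with $\mathcal G$, we conclude that
\[
\sqrt{\Var\Phi(\sqrt N\xi)}\le(1+\omega_N)\sqrt{\kappa(\alpha)}\,\|f\| .
\]
Together with Step 3, this proves the theorem. \qed

\end{document}
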